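# The Exact Size of the Neighbourhood in Which Exploration Traps Multi-Agent Q-Learning Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Learning need not converge in general games, but exploration keeps it near an equilibrium. Hussain, Belardinelli and Paccagnan bounded the size of this neighbourhood in network games with a unique, interior Nash Equilibrium. We determine its exact worst-case size. In every finite game with $N$ agents, the asymptotic Kullback-Leibler divergence from any Quantal Response Equilibrium is at most $N\Psi(\theta)$. Here $\theta$ compares the agents' influence on one another with their exploration rates, and $\Psi$ is an explicit function which does not involve the number of actions. We prove that $\Psi$ cannot be lowered at any value of $\theta$. It is approached by almost every trajectory of suitable network games with unique equilibria. The same construction shows that the earlier bound needs a correction for the number of neighbours. Finally, we find the optimal neighbourhood for any network game whose zero-sum part is left unrestricted.

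## 1. Introduction

Agents who learn in a game must weigh reward against exploration. In network zero-sum games and potential games, any positive amount of exploration leads the Q-Learning dynamics to equilibrium (Leonardos et al., 2021; Leonardos & Piliouras, 2022). In general games this happens once exploration is high enough (Hussain et al., 2023b; 2024), whilst at lower rates the dynamics may cycle or become chaotic (Galla & Farmer, 2013).

When convergence fails, one can still ask how far learning strays. For a network game with a unique, interior Nash Equilibrium, Theorem 3.2 of Hussain et al. (2023a) states that

$$\limsup_{t\to\infty}D_{KL}(\bar{\mathbf x}\|\mathbf x(t))\le\frac{\delta}{T_{\min}}\sum_k n_k. \tag{1}$$

Here $\bar{\mathbf x}$ is the Quantal Response Equilibrium (QRE), $\delta$ bounds the influence of opponents on rewards, $T_{\min}$ is the smallest exploration rate, and $n_k$ is the number of actions of agent $k$.

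This bound grows with the number of actions, and it stays positive even at rates for which convergence is known. It comes with no lower bound, and it leaves open games with several equilibria or without network structure. We therefore ask:

*At a given level of exploration, exactly how far from equilibrium can Q-Learning remain?*

**Main Contributions** Let $m(\theta)$ be the largest solution of $m=\tanh(\theta m)$, and define

$$\psi(h)=\ln\frac{e^h-1}{h}+\frac{h}{e^h-1}-1,\qquad \Psi(\theta)=\psi\big(4\theta\,m(\theta)\big), \tag{2}$$

with $\psi(0)=0$. We first show that the right side of (1) can be replaced by $N\Psi(\theta)$, where $\theta$ is the *coupling* of the game (Theorem 3.2). This holds in every finite game and for every QRE. In a network game, $\theta\le\bar\delta/(2T_{\min})$, where $\bar\delta$ is the combined influence of an agent's opponents.

Next, we show that this is optimal (Theorem 4.2). Among network games with influence at most $\bar\delta$ and common exploration rate $T$,

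$$\sup\ \limsup_{t\to\infty}\frac1N D_{KL}(\bar{\mathbf x}\|\mathbf x(t))=\Psi\Big(\frac{\bar\delta}{2T}\Big).$$

The supremum is unchanged if we demand a unique, interior Nash Equilibrium and a unique QRE, replace $\limsup$ by $\liminf$, and require the value to be reached from almost every initial condition.

Finally, we give a bound which ignores zero-sum interactions, and prove that for every network game it is the best bound with this property (Theorem 5.1).

**Related Work** Most work since (1) concerns the exploration rate above which learning converges. Hussain et al. (2024) and Leonte et al. (2025) give conditions in terms of the degrees and spectrum of the network. Wang (2026) finds the sharp Euclidean threshold for affine logit systems. These results give no information below their thresholds, which is the regime studied here.

Two other results confine non-convergent trajectories. Hussain et al. (2023c) bound the divergence from the QRE of a nearby zero-sum game, and Geng et al. (2026) confine log-odds to a box whose width is inversely proportional to the exploration rate. In general, neither region is centred on an equilibrium of the game being played.

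Our upper bound uses influence coefficients in the manner of Dobrushin (1968). The idea of iterating a nonlinear estimate beyond the uniqueness regime was used for belief propagation by Ihler et al. (2005). The equation for $m$ is that of the Curie–Weiss model, familiar in logit choice from Brock & Durlauf (2001). The inequalities of Lemma A.1 are known (Cohen & Fausti, 2023; Dong et al., 2020; Gilardoni, 2006). Our lower bound borrows the tracking of sign changes from Mallet-Paret & Smith (1990), and Section 5 starts from the Lyapunov identity of Leonardos et al. (2021) which also underlies (1). We prove what we need from these sources.

## 2. Preliminaries

A finite game $\Gamma$ has agents $k=1,\dots,N$. Agent $k$ has $n_k\ge2$ actions and plays a mixed strategy $\mathbf x_k$ in the simplex $\Delta_k$. We write $\Delta=\times_k\Delta_k$. The expected reward for action $i$ is $r_{ki}(\mathbf x)$, which is multilinear in the opponents' strategies.

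We call $\Gamma$ a *network game* if $r_k(\mathbf x)=\sum_{l\ne k}A^{kl}\mathbf x_l$, where $A^{kl}=0$ unless $k$ and $l$ are neighbours. Since strategies sum to one, any rewards which are affine in the opponents' joint strategy have this form. A *Nash Equilibrium* (NE) is a joint strategy at which every agent uses only actions of maximal reward.

**Definition 2.1** (Quantal Response Equilibrium)**.** Given exploration rates $T_1,\dots,T_N>0$, an interior point $\bar{\mathbf x}$ is a *QRE* if $r_k(\bar{\mathbf x})-T_k\ln\bar{\mathbf x}_k$ is a multiple of $\mathbf 1$ for every $k$.

A QRE exists by Brouwer's theorem. The setting of (1) is the following. We impose it only in our lower bounds, where it makes the results stronger.

**Assumption 2.2.** $\Gamma$ is a network game with exactly one NE, this NE is interior, and there is exactly one QRE for every choice of positive exploration rates.

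**Influence and Coupling** For a vector $\mathbf w$, let $\operatorname{osc}\mathbf w=\max_iw_i-\min_iw_i$.

**Definition 2.3** (Influence)**.** The *influence bound* $\delta$ is the largest change in any $r_{ki}$ caused by one opponent changing action. The *total influence* $\bar\delta$ is the largest change when any number of opponents do so.

If every agent has at most $d$ neighbours, then $\delta\le\bar\delta\le d\delta$. Learning responds only to differences between rewards, which suggests a finer measure.

**Definition 2.4** (Coupling)**.** Let $c^{kl}_{ij}$ be the largest change in $r_{ki}-r_{kj}$ caused by agent $l$ alone changing action. For $\mathbf v\in\mathbb R^N$, set

$$F_k(\mathbf v)=\frac1{4T_k}\max_{i,j}\sum_{l\ne k}c^{kl}_{ij}v_l .$$

The *coupling* of the game is $\theta=\max_kF_k(\mathbf 1)$.

The map $F$ is non-negative, order-preserving and Lipschitz. In a network game, $c^{kl}_{ij}\le\operatorname{osc}A^{kl}_{i\cdot}+\operatorname{osc}A^{kl}_{j\cdot}$, and $\sum_l\operatorname{osc}A^{kl}_{i\cdot}$ is the range of $r_{ki}$. Hence

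$$\theta\le\frac{\bar\delta}{2T_{\min}}. \tag{3}$$

**Learning Model** The smooth Q-Learning dynamics (Sato & Crutchfield, 2003; Tuyls et al., 2006) are

$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\mathbf x)-\langle\mathbf x_k,r_k(\mathbf x)\rangle+T_k\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}. \tag{SQL}$$

Throughout, $T_k>0$ and trajectories start in the interior of $\Delta$. The interior rest points are the QRE. Variation of constants gives, up to a multiple of $\mathbf 1$,

$$\ln\mathbf x_k(t)=e^{-T_kt}\ln\mathbf x_k(0)+\int_0^te^{-T_k(t-\tau)}r_k(\mathbf x(\tau))\,d\tau. \tag{4}$$

A *binary* agent has actions $+$ and $-$. We describe its strategy by $s=x_+-x_-$, or by the half log-odds $y=\operatorname{artanh}s$. It has *field* $f$ if its rewards are $\pm f$, in which case (SQL) reads $\dot y=f-Ty$.

## 3. Convergence to an Optimal Neighbourhood

In this section we give each agent its own radius of confinement, and then bound all of these radii through the coupling.

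**Definition 3.1** (Distances)**.** For interior strategies $\mathbf p,\mathbf q$ of one agent, the Hilbert distance, total variation distance and Kullback-Leibler divergence are

$$d_H=\operatorname{osc}(\ln\mathbf p-\ln\mathbf q),\qquad d_{TV}=\tfrac12\|\mathbf p-\mathbf q\|_1,\qquad D_{KL}(\mathbf p\|\mathbf q)=\sum_ip_i\ln\frac{p_i}{q_i}.$$

We write $J(\mathbf p,\mathbf q)=D_{KL}(\mathbf p\|\mathbf q)+D_{KL}(\mathbf q\|\mathbf p)$. For joint strategies, $D_{KL}$ is summed over agents.

With $\tanh$ applied to each coordinate, $\mathbf a\mapsto F(\tanh\mathbf a)$ is an order-preserving map of $[0,\theta]^N$ into itself. By the Knaster–Tarski theorem it has a greatest fixed point $\mathbf a^*$, which dominates every $\mathbf a$ in this box with $\mathbf a\le F(\tanh\mathbf a)$.

**Theorem 3.2.** *Let $\Gamma$ be any finite game and $\bar{\mathbf x}$ any QRE. Along every trajectory of (SQL), and for every agent $k$,*

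$$\limsup_{t\to\infty}d_H(\bar{\mathbf x}_k,\mathbf x_k(t))\le4a_k^*,\qquad \limsup_{t\to\infty}d_{TV}(\bar{\mathbf x}_k,\mathbf x_k(t))\le\tanh a_k^*,$$

$$\limsup_{t\to\infty}D_{KL}(\bar{\mathbf x}_k\|\mathbf x_k(t))\le\psi(4a_k^*).$$

*Moreover $a_k^*\le\theta\,m(\theta)$, and therefore*

$$\limsup_{t\to\infty}D_{KL}(\bar{\mathbf x}\|\mathbf x(t))\le N\Psi(\theta).$$

We outline the argument here and give the details in Appendix A. By (4), an agent's Hilbert distance is controlled by the past total variation distances of its opponents. These are in turn controlled by their Hilbert distances, through $d_{TV}\le\tanh(d_H/4)$. The two estimates close into a system with one variable for each agent.

**Lemma 3.3.** *Let $\mathbf x(t),\mathbf x'(t)$ be trajectories of (SQL), and let $a_k(t)=\frac14d_H(\mathbf x_k(t),\mathbf x_k'(t))$. Then $\mathbf a(t)\le\hat{\mathbf a}(t)$, where*

$$\dot{\hat a}_k=T_k\big(F_k(\tanh\hat{\mathbf a})-\hat a_k\big),\qquad\hat{\mathbf a}(0)=\mathbf a(0). \tag{5}$$

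*Furthermore $\limsup_t a_k(t)\le a_k^*$ and, with $m=m(\theta)$ and $\lambda=1-\theta(1-m^2)$,*

$$a_k(t)\le\theta m+e^{-\lambda T_{\min}t}\max_la_l(0). \tag{6}$$

*The rate $\lambda$ is positive unless $\theta=1$.*

*Remark* 3.4. The proof of (1) bounds $|r_{ki}(\mathbf x)-r_{ki}(\bar{\mathbf x})|$ by $\delta$. All opponents may move at once, so what it establishes is (1) with $\bar\delta$ in place of $\delta$. Corollary 4.3 shows that this change is necessary. Theorem 3.2 is strictly stronger than the corrected bound in every network game with $\bar\delta>0$, since (3) and $\psi(h)<h$ for $h>0$ give

$$N\Psi(\theta)<\frac{2N\bar\delta}{T_{\min}}\le\frac{\bar\delta}{T_{\min}}\sum_kn_k .$$

We have $\Psi=0$ on $[0,1]$ and $\Psi(\theta)\sim6(\theta-1)$ as $\theta\downarrow1$, whilst $\Psi(\theta)=4\theta-\ln(4\theta)-1+o(1)$ as $\theta\to\infty$.

For example, the Network Chakraborty Game simulated by Hussain et al. (2023a) has $\delta=\bar\delta=8.5$ and $\theta=3.625/T$. At $T=3.5$, the bound per agent falls from about $4.86$ to about $0.21$. It is zero for $T\ge3.625$, which explains the convergence they observe at $T=4.5$.

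*Remark* 3.5. Theorem 3.2 also holds for the discrete algorithm $Q_k\leftarrow(1-\alpha_k)Q_k+\alpha_kr_k(\mathbf x)$, $\mathbf x_k\propto\exp(Q_k/T_k)$, with any step sizes $\alpha_k\in(0,1]$. The same estimates give $a_k(t+1)\le(1-\alpha_k)a_k(t)+\alpha_kF_k(\tanh\mathbf a(t))$, and one takes upper limits as in Appendix A.

The radii $a_k^*$ are attained on every weighted network.

**Proposition 3.6.** *Fix weights $c_{kl}\ge0$ and positive exploration rates. Consider the coordination game in which agent $k$ is binary with field $\frac14\sum_{l\ne k}c_{kl}s_l$, so that $c^{kl}_{+-}=c_{kl}$. For every $\mathbf a(0)\ge0$, some pair of trajectories has $\mathbf a(t)=\hat{\mathbf a}(t)$ at all times. There are also two QRE which, for every agent, attain the first two bounds of Theorem 3.2 and at least half of the third.*

**Discussion.** In Proposition 3.6, learning stays far from one equilibrium by resting at another. One might therefore expect a smaller neighbourhood under Assumption 2.2, where only persistent motion can keep a trajectory away from the QRE. A factor of two also remains open for the divergence. The next section settles both points.

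## 4. Uniqueness Does Not Shrink the Neighbourhood

We construct games in which a small group of agents oscillates and, by doing so, holds everyone else almost as far from the QRE as Theorem 3.2 allows.

**Switch Game** The construction has three stages.

- A *ring* of binary agents, in which each copies its predecessor except for one who opposes it, has a unique equilibrium. This equilibrium is unstable.
- A *detector* observes the ring. It plays one particular action less often when the ring is away from equilibrium, whatever the phase of the oscillation.
- An *amplifier* chain turns this small difference into a difference between $s\approx-m$ and $s\approx m$.

Each node after the ring is a pair of agents who also play a zero-sum game for small stakes. This variant of matching pennies hardly affects learning, but it lets us prescribe the pair's unique NE.

**Lemma 4.1.** *Let $\theta_0>1$, $0<s_*<m(\theta_0)$ and $\sigma\in(-1,1)$. There is a game satisfying Assumption 2.2, with $\bar\delta\le2\theta_0$, which contains a binary agent with the following properties. At the NE it has $s=\sigma$. When all $T_k=1$, it has $s\le-s_*$ at the QRE, whereas $\liminf_ts(t)\ge s_*$ for almost every initial condition.*

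We now let a large population respond to this agent. The choice of $\sigma$ shifts their rewards so that their equilibrium and long-run strategies form the pair at which $\psi$ is attained. The full proofs are in Appendix B.

**Theorem 4.2.** *Let $\theta_0>1$, $T>0$, $n\ge2$ and $\varepsilon>0$. There is a game satisfying Assumption 2.2, with $\bar\delta\le2\theta_0T$, in which all but at most a fraction $\varepsilon$ of the agents have $n$ actions, such that, when all $T_k=T$,*

$$\liminf_{t\to\infty}D_{KL}(\bar{\mathbf x}\|\mathbf x(t))\ge N\big(\Psi(\theta_0)-\varepsilon\big)$$

*for Lebesgue-almost every initial condition.*

By (3) and Theorem 3.2, no game with this total influence exceeds $N\Psi(\theta_0)$. Thus $\Psi$ is the optimal function. Letting the population respond to many switches gives a second consequence.

**Corollary 4.3.** *For every $C>0$ there is a game satisfying Assumption 2.2 in which, with all $T_k=1$, almost every trajectory has*

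$$\liminf_{t\to\infty}D_{KL}(\bar{\mathbf x}\|\mathbf x(t))>C\,\delta\sum_kn_k .$$

*In particular, (1) does not hold in general when $\delta$ is the influence of a single opponent.*

## 5. The Optimal Neighbourhood up to Zero-Sum Interactions

The coupling can be large in a zero-sum game, although Q-Learning then converges. We therefore seek the best bound which disregards competition. Call a network game $(Z^{kl})$ *pairwise zero-sum* if $Z^{lk}=-(Z^{kl})^\top$. Adding such a game to a network game $\Gamma$ does not alter the quadratic form

$$\mathcal Q(\mathbf z)=\sum_k\sum_{l\ne k}\mathbf z_k^\top A^{kl}\mathbf z_l .$$

Given a QRE $\bar{\mathbf x}$, define

$$R=\max\Big\{D_{KL}(\bar{\mathbf x}\|\mathbf x)\ :\ \mathbf x\in\operatorname{int}\Delta,\ \ \sum_kT_kJ(\bar{\mathbf x}_k,\mathbf x_k)\le\mathcal Q(\mathbf x-\bar{\mathbf x})\Big\}. \tag{7}$$

Let $\gamma\ge0$ be the least number such that $\mathcal Q(\mathbf z)\le\gamma T_{\min}\sum_k\|\mathbf z_k\|_1^2$ whenever each $\mathbf z_k$ sums to zero.

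**Theorem 5.1.** *Let $\Gamma$ be any network game and $\bar{\mathbf x}$ any QRE.*

1. *Every trajectory satisfies $\limsup_tD_{KL}(\bar{\mathbf x}\|\mathbf x(t))\le R\le4N\gamma\,m(\gamma)^2$.*
2. *One can add to $\Gamma$ a pairwise zero-sum game, possibly using new edges, so that $\bar{\mathbf x}$ remains a QRE and some QRE $\mathbf x^*$ has $D_{KL}(\bar{\mathbf x}\|\mathbf x^*)=R$.*

The constraint in (7) describes the points at which the divergence is not decreasing. The second part shows that the furthest such point can always be made a rest point, although we make no claim about its stability. Hence, for every $\mathcal Q$, $\bar{\mathbf x}$ and choice of rates, no bound depending only on these data improves on $R$. The proof is in Appendix C.

*Remark* 5.2. The explicit bound is optimal to within a factor of two. With $c_{kl}=4\theta T/(N-1)$ and all $T_k=T$, the game of Proposition 3.6 has $\gamma=\theta$ and two QRE at divergence $2N\gamma\,m(\gamma)^2$.

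Known thresholds appear as the case of zero radius. Let $\lambda_{\mathcal Q}$ be the top eigenvalue of $\mathcal Q$ on the tangent space of $\Delta$. Since $\|\mathbf z_k\|_2^2\le\frac12\|\mathbf z_k\|_1^2$ there, we have $\gamma\le\lambda_{\mathcal Q}/(2T_{\min})$. So $R=0$ once $T_{\min}\ge\lambda_{\mathcal Q}/2$. This has the sharp constant of Wang (2026) and covers conditions (C2) and (C3) of Hussain et al. (2024). Their condition (C1) implies $\theta<\frac12$ and is covered by Theorem 3.2.

## 6. Conclusion

Exploration confines Q-Learning to within a divergence of $\Psi(\theta)$ per agent from every QRE of every finite game, and no smaller function has this property. Uniqueness of equilibrium does not help in the worst case, because a few oscillating agents can displace an entire population.

Our extremal games are large and contain an agent who is observed by almost everyone. On a prescribed weighted network, we have found the Hilbert and total variation radii exactly, but the divergence only to within a factor of two. Closing this gap, and finding the exact radius on a prescribed network under Assumption 2.2, remain open.

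## A. Convergence to an Optimal Neighbourhood

The function $\operatorname{artanh}(u)/u$ increases continuously from $1$ to $\infty$ on $(0,1)$. Hence $m$ is continuous and non-decreasing, it vanishes exactly on $[0,1]$, and for $u\in[0,1)$,

$$\operatorname{artanh}u\le\theta u\iff u\le m(\theta). \tag{8}$$

We also use the elementary bound

$$|\langle\mathbf w,\mathbf p-\mathbf q\rangle|\le\operatorname{osc}(\mathbf w)\,d_{TV}(\mathbf p,\mathbf q). \tag{9}$$

The divergence between binary strategies with half log-odds $y\le y'$ is

$$B(y,y')=\ln\cosh y'-\ln\cosh y-(y'-y)\tanh y=\int_y^{y'}(y'-u)\operatorname{sech}^2u\,du. \tag{10}$$

It increases when $y$ decreases or $y'$ increases, and $B(-y,y)=2y\tanh y$.

**Lemma A.1.** *If $h=d_H(\mathbf p,\mathbf q)$ and $v=d_{TV}(\mathbf p,\mathbf q)$, then*

$$v\le\tanh(h/4),\qquad D_{KL}(\mathbf p\|\mathbf q)\le\psi(h)\le h\tanh(h/4),\qquad J(\mathbf p,\mathbf q)\ge4v\operatorname{artanh}v .$$

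*The function $\psi$ is non-decreasing. For every $\ell>0$ there is $b\in[-\ell,\ell]$ with $B(b-\ell,b+\ell)=\psi(4\ell)$.*

*Proof.* Assume $h>0$. Under $\mathbf p$, the ratio $\Lambda_i=q_i/p_i$ has mean one, and its extreme values differ by the factor $e^h$. Both $v=\frac12\mathbb E|\Lambda-1|$ and $D_{KL}=\mathbb E[-\ln\Lambda]$ are expectations of convex functions. Neither decreases if we replace $\Lambda$ by the variable of mean one supported on its two extreme values. It therefore suffices to bound them for binary strategies at Hilbert distance $h$.

For half log-odds $y$ and $y+h/2$,

$$v=\frac{\sinh(h/2)}{\cosh(h/2)+\cosh(2y+h/2)}\le\tanh(h/4).$$

For $\mathbf p=(1-u,u)$ and $\mathbf q\propto(1-u,ue^h)$, the divergence is $\ln(1+u(e^h-1))-uh$. This is non-decreasing in $h\ge0$, strictly concave in $u$, and zero at $u=0,1$. Its maximum is at $u=1/h-1/(e^h-1)$ and equals $\psi(h)$. Applying (9) to the maximising pair gives $\psi(h)\le J\le h\tanh(h/4)$.

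For the bound on $J$, merge the actions into $\{i:p_i>q_i\}$ and its complement. This preserves $v$ and, by the log-sum inequality, does not increase $J$. The merged pair has $J=v\,d_H\ge4v\operatorname{artanh}v$.

Lastly, $\psi(4\ell)$ is the maximum over $b$ of

$$B(b-\ell,b+\ell)=\int_{-\ell}^\ell(\ell-u)\operatorname{sech}^2(b+u)\,du.$$

This increases for $b\le-\ell$ and decreases for $b\ge\ell$, so a maximiser lies in $[-\ell,\ell]$. □

*Proof of Lemma 3.3.* Change $\mathbf x$ into $\mathbf x'$ one agent at a time. By (9), the step for agent $l$ changes $r_{ki}-r_{kj}$ by at most $c^{kl}_{ij}\,d_{TV}(\mathbf x_l,\mathbf x_l')$. Lemma A.1 then gives

$$\operatorname{osc}\big(r_k(\mathbf x)-r_k(\mathbf x')\big)\le4T_kF_k(\tanh\mathbf a).$$

Subtract the two instances of (4) and apply the seminorm $\operatorname{osc}$ to obtain

$$a_k(t)\le e^{-T_kt}a_k(0)+T_k\int_0^te^{-T_k(t-\tau)}F_k(\tanh\mathbf a(\tau))\,d\tau. \tag{11}$$

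Write the right side as $(\mathcal I\mathbf a)_k(t)$, regarding the initial value as fixed. The operator $\mathcal I$ preserves order. Since $F\circ\tanh$ is globally Lipschitz, its iterates from any continuous function converge locally uniformly to its unique fixed point, which is $\hat{\mathbf a}$. Hence $\mathbf a\le\mathcal I\mathbf a\le\mathcal I^2\mathbf a\le\dots\le\hat{\mathbf a}$.

Let $a_k^\infty=\limsup_ta_k(t)$. By (11), $\mathbf a^\infty\in[0,\theta]^N$ and $\mathbf a^\infty\le F(\tanh\mathbf a^\infty)$. Therefore $\mathbf a^\infty\le\mathbf a^*$.

It remains to prove (6). The function $\theta\tanh u-u$ is concave on $[0,\infty)$, vanishes at $0$ and $\theta m$, and has slope $-\lambda$ at $\theta m$. For $\theta>1$, strict concavity gives $\lambda>0$. For $\theta\le1$, we have $\lambda=1-\theta$. Let $u(t)$ be the right side of (6). Then

$$T_k\big(F_k(\tanh(u\mathbf 1))-u\big)\le T_k(\theta\tanh u-u)\le-T_k\lambda(u-\theta m)\le\dot u .$$

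As $u(0)\ge a_k(0)$, it follows that $\mathcal I(u\mathbf 1)\le u\mathbf 1$. Iterating gives $\hat{\mathbf a}\le u\mathbf 1$. □

*Proof of Theorem 3.2.* Apply Lemma 3.3 with $\mathbf x'(t)\equiv\bar{\mathbf x}$, and then Lemma A.1. The number $u=\max_ka_k^*$ satisfies $u\le\theta\tanh u$. By (8), $\tanh u\le m(\theta)$, so $u\le\theta m(\theta)$. Summing over agents completes the proof. □

*Proof of Proposition 3.6.* In this game, (SQL) is

$$\dot y_k=\frac14\sum_{l\ne k}c_{kl}\tanh y_l-T_ky_k.$$

The system is odd in $\mathbf y$ and agrees with (5) on the non-negative orthant, which solutions of (5) never leave. So $\pm\hat{\mathbf a}(t)$ are trajectories, at Hilbert distances $4\hat a_k(t)$. Likewise $\pm\mathbf a^*$ are QRE. For agent $k$, their distances are $d_H=4a_k^*$ and $d_{TV}=\tanh a_k^*$. Their divergence is $2a_k^*\tanh a_k^*$, which is at least $\frac12\psi(4a_k^*)$ by Lemma A.1. □

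## B. Uniqueness Does Not Shrink the Neighbourhood

Multiplying all rewards and exploration rates by one positive constant only rescales time. We therefore take all $T_k=1$, except when verifying uniqueness of the QRE. We write $|\cdot|$ for the Euclidean norm.

**The Ring** Given $\theta_0>1$, choose $M\ge5$ so large that $g=1/\cos(2\pi/M)\le\theta_0$. Take binary agents $1,\dots,M$, and extend their coordinates to all integers by $y_{k+M}=-y_k$ and $s_k=\tanh y_k$. Agent $k$ has field $gs_{k-1}$. The dynamics are

$$\dot{\mathbf y}=-\mathbf y+gP\tanh\mathbf y,\qquad(P\mathbf y)_k=y_{k-1}. \tag{12}$$

**Lemma B.1.** *The ring satisfies Assumption 2.2, with NE and QRE at $\mathbf y=0$. There is $\rho>0$ such that $\liminf_t|\mathbf y(t)|\ge\rho$ for almost every initial condition.*

*Proof.* **Equilibria.** At an NE, or at a QRE for any positive rates, if $s_{k-1}\ne0$ then $s_k$ has the same strict sign. After $M$ steps this contradicts $s_{k+M}=-s_k$. The only candidate is therefore $\mathbf s=0$, which is an equilibrium of both kinds.

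**Linear part.** The matrix $P$ is orthogonal, and its eigenvalues are the $M$ roots of $z^M=-1$. Let $E$ be the invariant plane consisting of the multiples of the vectors $(\cos(\pi k/M+\varphi))_k$, $\varphi\in\mathbb R$. Then $\langle\mathbf u,P\mathbf u\rangle$ equals $\cos(\pi/M)|\mathbf u|^2$ on $E$ and is at most $\cos(3\pi/M)|\mathbf u|^2$ on $E^\perp$. By the choice of $g$,

$$\mu=\min\{g\cos(\pi/M)-1,\ 1-g\cos(3\pi/M)\}>0 .$$

The origin is thus a hyperbolic saddle. By the stable manifold theorem, the initial conditions which converge to it form a null set.

Let $\alpha$ and $\beta$ be the norms of the projections of $\mathbf y$ onto $E$ and $E^\perp$. Since $|\tanh\mathbf y-\mathbf y|\le|\mathbf y|^3$, we have

$$\dot\alpha\ge\mu\alpha-g|\mathbf y|^3\quad\text{if }\alpha>0,\qquad\dot\beta\le-\mu\beta+g|\mathbf y|^3\quad\text{if }\beta>0. \tag{13}$$

**An invariant cone.** Let $K$ be the closed cone of vectors whose extension has $M-1$ consecutive non-negative entries. The entries immediately before and after such a run are negatives of one another, so the run extends to length $M$.

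For $0<\tau\le1$, the Euler step $y_k\mapsto(1-\tau)y_k+\tau g\tanh y_{k-1}$ turns a non-negative run of length $M$ into one of length at least $M-1$. It therefore preserves $K$. Letting $\tau\to0$ shows that $K$ is forward invariant under (12).

Suppose $\mathbf y\ne0$ and $y_j,\dots,y_{j+M-1}\ge0$. Inner products can be computed over any $M$ consecutive indices, so $\mathbf y$ has positive inner product with $(\sin(\pi(k-j+\frac12)/M))_k\in E$. Hence $K\cap E^\perp=\{0\}$.

Every non-zero element of $E$ has $M-1$ consecutive strictly positive entries, and so lies in the interior of $K$. By compactness of the unit sphere, these two facts give a constant $C$ such that

$$|\mathbf y|\le C\alpha\ \text{ on }K,\qquad|\mathbf y|\le C\beta\ \text{ outside }K .$$

**Distance from the origin.** Choose $\rho>0$ with $gC^3\rho^2\le\mu/2$, and consider a non-zero trajectory.

If it meets $K$, it stays there. By (13), $\dot\alpha\ge\mu\alpha/2>0$ from then on whenever $\alpha\le\rho$. Thus $\liminf_t|\mathbf y|\ge\liminf_t\alpha\ge\rho$.

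If it never meets $K$, then $\dot\beta\le-\mu\beta/2$ whenever $\beta\le\rho$. Either $|\mathbf y|\ge\beta>\rho$ for all time, or $\beta\to0$ and hence $\mathbf y\to0$. The last case occurs only on a null set. □

**Cells** Let $\Gamma$ satisfy Assumption 2.2. A *cell* is a pair of new agents with a common action set. It is specified by a stake $\eta>0$, an interior strategy $\mathbf p$ called its *target*, and an *input* $\mathbf w$. The input is an affine function of the strategies in $\Gamma$ which vanishes at the NE of $\Gamma$. If the new agents play $\mathbf x'$ and $\mathbf x''$, their respective reward vectors are

$$\mathbf w+\eta(\mathbf x''-\mathbf p),\qquad\mathbf w-\eta(\mathbf x'-\mathbf p).$$

The rewards of the existing agents are unchanged. We call the first new agent the *output* of the cell.

**Lemma B.2.** *The enlarged game satisfies Assumption 2.2, and both new agents play $\mathbf p$ at its NE. When all rates equal one, the QRE and every trajectory satisfy*

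$$\operatorname{osc}\big(\ln\bar{\mathbf x}'-\mathbf w(\bar{\mathbf x})\big)\le2\eta,\qquad\limsup_{t\to\infty}\operatorname{osc}\Big(\ln\mathbf x'(t)-\int_0^te^{-(t-\tau)}\mathbf w(\mathbf x(\tau))\,d\tau\Big)\le2\eta,$$

*and the same holds for $\mathbf x''$.*

*Proof.* Any NE or QRE of the enlarged game restricts to one of $\Gamma$.

At an NE, therefore, $\mathbf w=0$. The first new agent maximises $\langle\mathbf x'-\mathbf p,\mathbf x''-\mathbf p\rangle$ and the second minimises it. Either can make it zero by playing $\mathbf p$, so it equals zero. If $\mathbf x''\ne\mathbf p$, the first agent gains by playing $\mathbf x''$. If $\mathbf x'\ne\mathbf p$, the second gains by playing $\mathbf p-\tau(\mathbf x'-\mathbf p)$ for small $\tau>0$. Hence both play $\mathbf p$. This is an NE because their rewards then vanish.

Any two QRE have the same input. Let $\mathbf z',\mathbf z''$ be the differences between the strategies of the new agents, $J',J''$ the corresponding symmetrised divergences, and $T',T''$ their rates. Definition 2.1 gives

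$$T'J'=\eta\langle\mathbf z',\mathbf z''\rangle=-T''J''.$$

Hence $J'=J''=0$, and the QRE is unique.

The two estimates follow from Definition 2.1 and (4), since a difference of two strategies has oscillation at most $2$. □

An error of oscillation $2\eta$ in a log-strategy changes each probability by a factor of at most $e^{2\eta}$. It changes the half log-odds of any set of actions by at most $\eta$.

*Proof of Lemma 4.1.* Choose $\theta_1\in(1,\theta_0)$ with $m(\theta_1)>s_*$. We start from the ring and attach cells with a common stake $\eta$, which is fixed last. Statements about trajectories refer to the set of full measure given by Lemma B.1.

**Detector.** Put

$$\pi_1=\frac1{2M+1},\quad\pi_2=\frac1{2M+1+\rho^2/g^2},\quad\pi_*=\frac{\pi_1+\pi_2}2,\quad\kappa=\frac{\pi_1-\pi_2}4 .$$

Attach a cell with actions $0$ and $(k,\pm)$ for $1\le k\le M$. Its input is $w_0=0$ and $w_{(k,\pm)}=\pm s_{k-1}$, which vanishes at the NE of the ring. Its target is any interior strategy giving probability $\pi_*$ to action $0$. Let $\pi$ be the probability with which its output plays action $0$.

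By (12), $\int_0^te^{-(t-\tau)}s_{k-1}(\tau)\,d\tau=y_k(t)/g+o(1)$. Lemma B.2 and the inequality $2\cosh u\ge2+u^2$ give

$$\limsup_t\pi(t)\le e^{2\eta}\limsup_t\Big(1+2\sum_{k=1}^M\cosh\frac{y_k(t)}g\Big)^{-1}\le e^{2\eta}\pi_2 .$$

At the QRE the input is zero, so $\bar\pi\ge e^{-2\eta}\pi_1$. For all small $\eta$, therefore,

$$\pi_*-\bar\pi\le-\kappa,\qquad\liminf_t\big(\pi_*-\pi(t)\big)\ge\kappa. \tag{14}$$

**Amplifier.** Attach binary cells $1,\dots,L$ in order, and write $s^{(j)}=\tanh y^{(j)}$ for their outputs. Cell $1$ has input $\pm(\pi_*-\pi)$, and cell $j+1$ has input $\pm\theta_1s^{(j)}$. The target is $s=0$ for $j<L$ and $s=\sigma$ for $j=L$. Each input vanishes at the NE of the preceding game, so Lemma B.2 applies at every step.

Define $\xi_1=\kappa-\eta$ and $\xi_{j+1}=\theta_1\tanh\xi_j-\eta$. By (14), Lemma B.2 and induction,

$$\bar y^{(j)}\le-\xi_j,\qquad\liminf_ty^{(j)}(t)\ge\xi_j .$$

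If $\eta$ is set to zero in the recursion, then $\xi_1>0$ and $\xi_j$ converges to the positive fixed point $\theta_1m(\theta_1)$. So $\tanh\xi_L>s_*$ for some $L$. Fix this $L$. By continuity, the inequality persists for all small $\eta>0$. The output of cell $L$ is the required agent.

**Influence.** Each reward has range at most $2g$ in the ring, $2+\eta$ in the detector, and $2\theta_1+\eta$ in the amplifier. Thus $\bar\delta\le2\theta_0$ for small $\eta$. □

*Proof of Theorem 4.2.* By continuity, we can choose $\theta_1\in(1,\theta_0)$ and $s_*\in(0,m(\theta_0))$ so that $\ell=\theta_1s_*$ satisfies $\psi(4\ell)>\Psi(\theta_0)-\varepsilon/2$. Take $b\in[-\ell,\ell]$ from Lemma A.1.

Split $n$ actions into classes $+$ and $-$, with sizes $n_+$ and $n_-$ differing by at most one. Label them so that $b_0=\frac12\ln(n_+/n_-)$ satisfies $b_0b\ge0$. Both $|b_0|\le\frac12\ln2$ and $|b|\le\ell$ are less than $\theta_1$. Hence

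$$\sigma=\frac{b_0-b}{\theta_1}\in(-1,1).$$

Take the game of Lemma 4.1 for $(\theta_0,s_*,\sigma)$, and let $s$ describe its distinguished agent. Attach any number of $n$-action cells with uniform target, stake $\eta$, and input $\pm\theta_1(s-\sigma)$ on class $\pm$. This input vanishes at the NE, so Assumption 2.2 is preserved. We have $\bar\delta\le2\theta_0$ provided $\eta\le2(\theta_0-\theta_1)$.

Let $Y$ be the half log-odds of class $+$ for one of the new agents. Since $b_0-\theta_1\sigma=b$, Lemmas 4.1 and B.2 give

$$\bar Y\le b-\ell+\eta,\qquad\liminf_tY(t)\ge b+\ell-\eta$$

for almost every initial condition. Merging the actions of each class cannot increase the divergence. By (10), for $\eta<\ell$ each new agent $k$ therefore satisfies

$$\liminf_tD_{KL}(\bar{\mathbf x}_k\|\mathbf x_k(t))\ge B(b-\ell+\eta,\ b+\ell-\eta).$$

The right side tends to $\psi(4\ell)$ as $\eta\to0$. Fix $\eta$ so that it exceeds $\Psi(\theta_0)-\varepsilon/2$.

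None of these choices depends on the number of new cells. As that number grows, the proportion of new agents tends to one. The remaining agents contribute non-negative divergences, and the theorem follows. □

*Proof of Corollary 4.3.* Since $\tanh1>\frac12$, we have $m(2)>\frac12$. Take $D>2$ disjoint copies of the game of Lemma 4.1 with $(\theta_0,s_*,\sigma)=(2,\frac12,0)$, and let $s_1,\dots,s_D$ describe their distinguished agents. Attach binary cells with uniform target, stake $1$ and input $\pm\sum_js_j$. Assumption 2.2 holds, and $\delta\le4$ for every $D$.

Let $N'$ be the number of new agents, taken so large that $\sum_kn_k\le4N'$. Then $\delta\sum_kn_k\le16N'$. Put $u=D/2-1$. By Lemma B.2, each new agent has $\bar y\le-u$ and, for almost every initial condition, $\liminf_ty(t)\ge u$. By (10),

$$\liminf_tD_{KL}(\bar{\mathbf x}\|\mathbf x(t))\ge2N'u\tanh u.$$

This exceeds $16CN'$ when $D$ is large. □

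## C. The Optimal Neighbourhood up to Zero-Sum Interactions

*Proof of Theorem 5.1.* Write $\mathbf z=\mathbf x-\bar{\mathbf x}$, $V=D_{KL}(\bar{\mathbf x}\|\mathbf x)$ and $J_k=J(\bar{\mathbf x}_k,\mathbf x_k)$. The sublevel sets of $V$ are compact subsets of $\operatorname{int}\Delta$. Since $V\le\sum_kJ_k$ and $\mathcal Q(\mathbf z)$ is bounded, the feasible set in (7) is compact. It contains $\bar{\mathbf x}$, so the maximum exists.

**Confinement.** From (SQL), $\dot V=\sum_k\langle\mathbf z_k,r_k(\mathbf x)-T_k\ln\mathbf x_k\rangle$. By Definition 2.1, $\langle\mathbf z_k,r_k(\bar{\mathbf x})-T_k\ln\bar{\mathbf x}_k\rangle=0$. Subtracting gives

$$\dot V=\mathcal Q(\mathbf z)-\sum_kT_kJ_k .$$

Thus $\dot V<0$ wherever $V>R$. For each $\varepsilon>0$, $\dot V$ is bounded away from zero on the compact set $\{R+\varepsilon\le V\le V(\mathbf x(0))\}$. The trajectory therefore reaches $\{V\le R+\varepsilon\}$ and remains there.

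**Explicit bound.** Let $\mathbf x$ be feasible in (7). Put $v_k=\frac12\|\mathbf z_k\|_1$ and $v=(\frac1N\sum_kv_k^2)^{1/2}$. The function

$$u\mapsto\sqrt u\operatorname{artanh}\sqrt u=\sum_{j\ge0}\frac{u^{j+1}}{2j+1}$$

is convex on $[0,1)$. Jensen's inequality, Lemma A.1, feasibility and the definition of $\gamma$ give, in turn,

$$4Nv\operatorname{artanh}v\le\sum_k4v_k\operatorname{artanh}v_k\le\sum_kJ_k\le\frac{\mathcal Q(\mathbf z)}{T_{\min}}\le4N\gamma v^2 .$$

By (8), $v\le m(\gamma)$. Hence $V\le\sum_kJ_k\le4N\gamma\,m(\gamma)^2$.

**Attainment.** If $R=0$, add nothing and take $\mathbf x^*=\bar{\mathbf x}$. Otherwise, let $\mathbf x^*$ attain (7) and put $\mathbf z=\mathbf x^*-\bar{\mathbf x}\ne0$. The constraint is tight at $\mathbf x^*$, because $V$ strictly increases along rays from $\bar{\mathbf x}$. In particular $\mathcal Q(\mathbf z)>0$, so at least two blocks $\mathbf z_{l_0},\mathbf z_{l_1}$ are non-zero. Define

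$$\mathbf w_k=T_k(\ln\mathbf x_k^*-\ln\bar{\mathbf x}_k)-\sum_{l\ne k}A^{kl}\mathbf z_l .$$

Tightness says exactly that $\langle\mathbf w,\mathbf z\rangle=0$.

We claim that $Z\mathbf z=\mathbf w$ for some skew-symmetric block matrix $Z$ with zero diagonal blocks. It suffices to show that any $\mathbf u$ orthogonal to all such vectors $Z\mathbf z$ is a multiple of $\mathbf z$. Varying one pair of blocks at a time gives

$$\mathbf u_k\mathbf z_l^\top=\mathbf z_k\mathbf u_l^\top\qquad\text{for all }k\ne l.$$

Taking $l=l_0$ gives $\mathbf u_k=c\,\mathbf z_k$ for every $k\ne l_0$, where $c=\langle\mathbf u_{l_0},\mathbf z_{l_0}\rangle/|\mathbf z_{l_0}|^2$. The equation for $(k,l)=(l_1,l_0)$ then gives $\mathbf u_{l_0}=c\,\mathbf z_{l_0}$. This proves the claim.

Add to $\Gamma$ the pairwise zero-sum game

$$\tilde Z^{kl}=(I-\mathbf 1\bar{\mathbf x}_k^\top)\,Z^{kl}\,(I-\bar{\mathbf x}_l\mathbf 1^\top).$$

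Since $\tilde Z^{kl}\bar{\mathbf x}_l=0$, the point $\bar{\mathbf x}$ remains a QRE. Up to multiples of $\mathbf 1$, we have $\sum_l\tilde Z^{kl}\mathbf x_l^*=\mathbf w_k$, and so the new reward vector of agent $k$ at $\mathbf x^*$ is

$$T_k\ln\bar{\mathbf x}_k+\sum_{l\ne k}A^{kl}\mathbf z_l+\mathbf w_k=T_k\ln\mathbf x_k^* .$$

Hence $\mathbf x^*$ is a QRE of the new game, and $D_{KL}(\bar{\mathbf x}\|\mathbf x^*)=R$. □
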